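\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Stability Margin Scaling Laws for Lattice Formations with One Reference Face}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider double-integrator vehicles that exchange relative positions over a finite $D$-dimensional lattice and feed back their own velocity errors with a common gain. One face of the lattice consists of reference vehicles. Hao, Barooah and Mehta used a partial differential equation (PDE) approximation and a perturbation method to find how the stability margin of this formation scales with the side length $n_1$ normal to that face, and which small changes of the position gains improve it most.

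\smallskip

We give a short proof of their two main theorems for the formation itself, with corrected remainder terms. It uses the Perron--Frobenius theorem, the Rayleigh quotient and one monotonicity lemma. It shows that their mistuned design is exactly optimal, for every lattice size, among all position gains within $\eps$ of the nominal gain $k_0$, for every $\eps\in(0,k_0)$. The corrections are necessary: the symmetric formula needs a term of order $n_1^{-3}$, and as $n_1\to\infty$ and $\eps\to0$ the mistuned formula holds as printed if and only if $\eps n_1$ stays bounded.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a group of vehicles that must hold a rigid formation while moving at constant velocity. Each vehicle measures its own velocity and its position relative to its neighbors in a lattice, called the information graph. Initial errors decay at a rate given by the stability margin, and this rate can become small as the formation grows.

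Hao, Barooah and Mehta~\cite{HBM} studied an $n_1\times\dots\times n_D$ lattice with reference vehicles on a face normal to the first axis. Their first theorem says that the margin is of order $1/n_1^2$ when all position gains are equal. Their second concerns \emph{mistuning}, in which every position gain may be changed by at most a vanishingly small $\eps$. The best choice is to raise the gains directed toward the reference face and lower those directed away from it. This adds a term of order $\eps/n_1$ to the margin. The purpose of this paper is to derive both theorems from a few lines of matrix analysis.

\subsection{Related literature}

Mistuning was proposed for platoons in~\cite{BMH} and extended to lattices in~\cite{HBM}. Both papers replace the formation by a PDE and perturb its eigenvalues. The error of this replacement is estimated separately in~\cite[Lemma~1]{HBM}, by a second perturbation calculation that is written out for $D=1$.

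Another approach computes the whole spectrum of the state-space model. This was done for symmetric lattices in~\cite{HBV}. For the mistuned gains, Hao and Barooah~\cite{HB} combined Kronecker sums with a transcendental equation for the eigenvalues of a tridiagonal matrix, and showed that a fixed $\eps>0$ keeps the margin away from zero. See~\cite{TVS} for related results on platoons. Herman \emph{et al.}~\cite{HMHS} obtained a size-independent eigenvalue bound for heterogeneous platoons by diagonal scaling and Gershgorin's theorem. These results evaluate given designs. We know of no earlier proof that the mistuned design is optimal for the finite formation.

The principle behind our optimality argument is known: a matrix has an extremal Perron eigenvalue if each of its rows is extremal when tested against its own Perron vector. This follows from the Collatz--Wielandt bounds~\cite[Ch.~8]{HJ} and underlies the spectral simplex method~\cite{Protasov}. Hamel, Nadirashvili and Russ~\cite[Theorems~1.5 and~1.6]{HNR} used its continuous counterpart to optimize a bounded drift. The Wronskian in Lemma~\ref{lem:mono} below is the classical device of Sturm comparison.

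\subsection{Contributions of this paper}

The main contribution is the observation that one fact yields both the optimal design and its margin. Let $\phi$ and $\psi$ be the slowest modes of the symmetric and the mistuned formation. Then \emph{$\psi/\phi$ is nondecreasing with distance from the reference face}. Since $\phi$ is an increasing sine, $\psi$ increases too, and this determines the best value of every gain. The same fact bounds the weight of $\psi$ at the far end of the formation, which is the only place where mistuning enters the Rayleigh quotient.

The proof needs no continuum limit, no perturbation theory and no formula for $\psi$. It treats every $D$ at once, and its estimates are uniform in the lattice size and in $\eps\in[0,k_0)$, where $k_0$ is the nominal position gain.

Section~\ref{sec:results} states the results, and Section~\ref{sec:model} reduces the closed loop to one tridiagonal matrix. The two theorems are proved in Sections~\ref{sec:sym} and~\ref{sec:mis}. Section~\ref{sec:discussion} compares the statements and the proofs with earlier ones.

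\section{Problem statement and main results}\label{sec:results}

\subsection{Problem statement}

The setting is that of~\cite{HBM}. Fix integers $D\ge1$, $n_1\ge2$ and $n_2,\dots,n_D\ge1$. The nodes of the information graph are the integer vectors $i=(i_1,\dots,i_D)$ with $0\le i_d\le n_d-1$. The set $\mathcal N_i$ of neighbors of $i$ consists of the nodes at Euclidean distance $1$ from it. We write $i^{1+}$ and $i^{1-}$ for the neighbors with first coordinate $i_1+1$ and $i_1-1$, when they exist.

\begin{assumption}\label{as:ref}
The nodes with $i_1=n_1-1$ are reference vehicles, which follow their desired trajectories exactly. The other $N=(n_1-1)n_2\cdots n_D$ nodes are real vehicles.
\end{assumption}

The spatial coordinates of a vehicle are independently actuated double integrators with the same gains, so it suffices to treat one coordinate. Under the control law of~\cite{HBM}, the position error $\tilde p_i$ of a real vehicle obeys
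\begin{equation}\label{eq:dyn}
\ddot{\tilde p}_i=-\sum_{j\in\mathcal N_i}k_{(i,j)}(\tilde p_i-\tilde p_j)-b_0\dot{\tilde p}_i ,
\end{equation}
where $\tilde p_j=0$ at reference vehicles. All gains are positive, and $k_{(i,j)}$ need not equal $k_{(j,i)}$.

\begin{definition}
The \emph{stability margin} is $S=-\max\operatorname{Re}s$, where $s$ ranges over the eigenvalues of the closed loop~\eqref{eq:dyn}.
\end{definition}

For a stable closed loop this equals the absolute value used in~\cite{HBM}. Keeping the sign only prevents an unstable design from being assigned a positive margin.

We fix a nominal gain $k_0>0$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $k_0$ and $b_0$.

\subsection{Main result I: Stability margin with symmetric control}

\begin{theorem}\label{thm:sym}
Consider the formation~\eqref{eq:dyn} under Assumption~\ref{as:ref}, with all $k_{(i,j)}=k_0$. The closed loop is stable, and
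\begin{equation}\label{eq:sym}
S=\frac{\pi^2k_0}{4b_0}\frac{1}{(n_1-\frac12)^2}+O\Big(\frac1{n_1^4}\Big)
=\frac{\pi^2k_0}{4b_0}\Big(\frac1{(n_1-1)^2}-\frac1{(n_1-1)^3}\Big)+O\Big(\frac1{n_1^4}\Big).
\end{equation}
\end{theorem}

This is~\cite[Theorem~1]{HBM} with the cubic term restored. That term is absent for the PDE model but present for the formation; see Section~\ref{sec:remainders}.

\subsection{Main result II: Stability margin with mistuned control}

\begin{theorem}\label{thm:mis}
Consider the formation~\eqref{eq:dyn} under Assumption~\ref{as:ref}, and let $0<\eps<k_0$. Among all position gains with $|k_{(i,j)}-k_0|\le\eps$, the stability margin is maximized by
\begin{equation}\label{eq:gains}
k_{(i,i^{1+})}=k_0+\eps,\qquad k_{(i,i^{1-})}=k_0-\eps,\qquad k_{(i,j)}=k_0\ \text{ otherwise}.
\end{equation}
The resulting closed loop is stable, and its margin is
\begin{equation}\label{eq:sharp}
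S=\frac{2\eps}{b_0}\frac1{n_1-\frac12}+\frac{\pi^2k_0}{4b_0}\frac1{(n_1-\frac12)^2}+O\Big(\frac1{n_1^4}+\eps^2\Big).
\end{equation}
In particular, if $\eps n_1\le C$, then
\begin{equation}\label{eq:printed}
S=\frac{2\eps}{b_0}\frac1{n_1-1}+O\Big(\frac1{n_1^2}\Big),
\end{equation}
where the last implied constant also depends on $C$.
\end{theorem}

The design~\eqref{eq:gains} and the formula~\eqref{eq:printed} are the assertions of~\cite[Theorem~2]{HBM}. They are derived there for vanishingly small $\eps$, by expanding in $\eps$ on a given lattice and dropping $O(\eps^2)$. The condition $\eps n_1\le C$ covers that regime, and Proposition~\ref{prop:range} shows that it cannot be removed.

A lattice is \emph{square} if $n_1-1=n_2=\dots=n_D$. Substituting $n_1-1=N^{1/D}$ gives the scaling in the number of vehicles.

\begin{corollary}
On a square lattice, the margins in Theorems~\ref{thm:sym} and~\ref{thm:mis} are, respectively,
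\[
S=\frac{\pi^2k_0}{4b_0}\frac1{N^{2/D}}+O\Big(\frac1{N^{3/D}}\Big),
\qquad
S=\frac{2\eps}{b_0}\frac1{N^{1/D}}+O\Big(\frac1{N^{2/D}}+\eps^2\Big).
\]
\end{corollary}

\section{Closed-loop dynamics}\label{sec:model}

We use two textbook results~\cite{HJ}. The first is the Perron--Frobenius theorem: the spectral radius of an irreducible nonnegative matrix is an eigenvalue with positive right and left eigenvectors. The second is Rayleigh's principle: the smallest eigenvalue of a real symmetric matrix $M$ is $\min_{z\ne0}z^TMz/\|z\|^2$. Inequalities between vectors are entrywise.

\subsection{State-space model}

Let $M$ be a real irreducible matrix with nonpositive off-diagonal entries (the $1\times1$ case is included). Apply the Perron--Frobenius theorem to $cI-M$ with $c$ large. It shows that $M$ has a real eigenvalue $\lambda(M)$ with positive right and left eigenvectors, and that no eigenvalue has smaller real part. Pairing with the left eigenvector gives the Collatz--Wielandt bound
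\begin{equation}\label{eq:CW}
z>0,\quad Mz\le\mu z\quad\Longrightarrow\quad\lambda(M)\le\mu .
\end{equation}
The same implication holds with both signs $\le$ replaced by $\ge$, or by $=$.

Write~\eqref{eq:dyn} as $\ddot{\tilde p}+b_0\dot{\tilde p}+L\tilde p=0$. The $N\times N$ matrix $L$ is of the type just described, since the gains are positive and the real vehicles form a connected graph. The characteristic polynomial of the closed loop is $\det\big((s^2+b_0s)I+L\big)$. Its roots are those of $s^2+b_0s+\mu$, as $\mu$ runs over the eigenvalues of $L$. For real $\mu$, the rightmost root has real part $-f(\mu)$, where
\[
f(\mu)=\tfrac12\Big(b_0-\operatorname{Re}\sqrt{b_0^2-4\mu}\Big).
\]
Since $f$ is nondecreasing,
\begin{equation}\label{eq:Sf}
S\le f(\lambda(L)),\quad\text{with equality if all eigenvalues of $L$ are real.}
\end{equation}
For $\mu>0$ we have $0<f(\mu)\le b_0/2$. Together with Taylor's formula at $0$, this gives
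\begin{equation}\label{eq:f}
f(\mu)=\mu/b_0+O(\mu^2)\qquad(\mu\ge0).
\end{equation}

\subsection{Reduction to one dimension}

Put $n=n_1-1$, and call $h(i)=n-i_1$ the \emph{layer} of node $i$. The reference vehicles form layer $0$. Every vector $z\in\R^n$ is extended by the convention
\begin{equation}\label{eq:bc}
z_0=0,\qquad z_{n+1}=z_n ,
\end{equation}
and is lifted to $\hat z\in\R^N$ by $\hat z_i=z_{h(i)}$. Differences of $\hat z$ within a layer vanish. Hence, for arbitrary gains,
\begin{equation}\label{eq:lift}
(L\hat z)_i=k_{(i,i^{1+})}(z_h-z_{h-1})-k_{(i,i^{1-})}(z_{h+1}-z_h),\qquad h=h(i),
\end{equation}
where the last term is absent if $h=n$. For the gains~\eqref{eq:gains}, the right side is $(T_\eps z)_h$, where the $n\times n$ matrix $T_\eps$ is defined by
\begin{equation}\label{eq:T}
(T_\eps z)_h=2k_0z_h-(k_0+\eps)z_{h-1}-(k_0-\eps)z_{h+1}
=(T_0z)_h+\eps(z_{h+1}-z_{h-1}).
\end{equation}
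For $0\le\eps<k_0$, let $\lambda_\eps=\lambda(T_\eps)$, and let $\psi>0$ satisfy $T_\eps\psi=\lambda_\eps\psi$. Set
\[
\rho=\frac{k_0-\eps}{k_0+\eps},\qquad \kappa=\sqrt{k_0^2-\eps^2}.
\]

\begin{lemma}\label{lem:red}
For $0\le\eps<k_0$, the gains~\eqref{eq:gains} give $S=f(\lambda_\eps)$.
\end{lemma}

\begin{IEEEproof}
We have $L\hat\psi=\lambda_\eps\hat\psi$, so $\lambda(L)=\lambda_\eps$ by~\eqref{eq:CW}. The diagonal similarity $L_{ij}\mapsto\rho^{(h(i)-h(j))/2}L_{ij}$ turns the entries $-(k_0\pm\eps)$ between adjacent layers into $-\kappa$, and changes no others. The resulting matrix is symmetric, so equality holds in~\eqref{eq:Sf}.
\end{IEEEproof}

\section{Stability margin with symmetric control}\label{sec:sym}

Define
\[
\theta=\frac{\pi}{2n+1}=\frac{\pi}{2n_1-1},\qquad \phi_h=\sin h\theta .
\]
This formula agrees with~\eqref{eq:bc} at $h=0$ and $h=n+1$, because $(n+1)\theta=\pi-n\theta$. Also $0<\phi_1<\dots<\phi_n$, because $n\theta<\pi/2$.

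\begin{IEEEproof}[Proof of Theorem~\ref{thm:sym}]
The identity $\phi_{h-1}+\phi_{h+1}=2\phi_h\cos\theta$ shows that $T_0\phi=2k_0(1-\cos\theta)\phi$. Since $\phi>0$, \eqref{eq:CW} gives
\begin{equation}\label{eq:l0}
\lambda_0=2k_0(1-\cos\theta)=\frac{\pi^2k_0}{4(n_1-\frac12)^2}+O(n_1^{-4}).
\end{equation}
By Lemma~\ref{lem:red}, $S=f(\lambda_0)>0$. The first form of~\eqref{eq:sym} follows from~\eqref{eq:f}, and the second from $(n+\frac12)^{-2}=n^{-2}-n^{-3}+O(n^{-4})$.
\end{IEEEproof}

\section{Mistuning-based control design}\label{sec:mis}

\subsection{Effect of mistuning on the slowest mode}

\begin{lemma}\label{lem:mono}
The ratio $\psi_h/\phi_h$ is nondecreasing for $1\le h\le n$.
\end{lemma}

\begin{IEEEproof}
By~\eqref{eq:T}, $(T_\eps\phi)_h=q_h\phi_h$, where $q_h=\lambda_0+2\eps\sin\theta\cot h\theta$ is nonincreasing in $h$. For $1\le h\le n+1$, put
\[
W_h=\rho^h(\phi_{h-1}\psi_h-\phi_h\psi_{h-1}).
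\]
Then $W_1=W_{n+1}=0$ by~\eqref{eq:bc}. For $1\le h\le n$, \eqref{eq:T} gives
\[
(k_0+\eps)\rho^{-h}(W_{h+1}-W_h)=\psi_h(T_\eps\phi)_h-\phi_h(T_\eps\psi)_h=(q_h-\lambda_\eps)\phi_h\psi_h .
\]
So the increments of $W$ are first nonnegative and then nonpositive. Since $W$ begins and ends at zero, every $W_h$ is nonnegative. For $2\le h\le n$ this says that $\psi_h/\phi_h\ge\psi_{h-1}/\phi_{h-1}$.
\end{IEEEproof}

\subsection{Optimal gains and their stability margin}

Multiply~\eqref{eq:T} by $z_h$ and sum over $h$. The terms containing $\eps$ telescope, and we obtain
\begin{equation}\label{eq:tel}
z^TT_\eps z=z^TT_0z+\eps z_n^2 .
\end{equation}
In the quadratic form, mistuning thus acts as one spring attached to the last layer. We have $\phi_n=\cos(\theta/2)$ and $\|\phi\|^2=\frac12\sum_{h=0}^{2n}\sin^2h\theta=(2n+1)/4$. The weight of $\phi$ on the last layer is therefore
\begin{equation}\label{eq:gamma}
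\gamma:=\frac{\phi_n^2}{\|\phi\|^2}=\frac{4\cos^2(\theta/2)}{2n+1}=\frac2{n_1-\frac12}+O(n_1^{-3}).
\end{equation}

\begin{lemma}\label{lem:bounds}
For all $n\ge1$ and $0\le\eps<k_0$,
\[
\lambda_0+\gamma\eps\ \le\ \lambda_\eps\ \le\ \lambda_0+\gamma\eps+2\eps^2/k_0 .
\]
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:mono} gives $\psi_h/\psi_n\le\phi_h/\phi_n$ for all $h$, so $\psi_n^2\ge\gamma\|\psi\|^2$. By~\eqref{eq:tel} and Rayleigh's principle for the symmetric matrix $T_0$,
\[
\lambda_\eps\|\psi\|^2=\psi^TT_0\psi+\eps\psi_n^2\ge(\lambda_0+\gamma\eps)\|\psi\|^2 .
\]
For the upper bound, let $J$ be $T_\eps$ with its nonzero off-diagonal entries replaced by $-\kappa$. As in Lemma~\ref{lem:red}, $J$ is symmetric and similar to $T_\eps$. By Rayleigh's principle, \eqref{eq:tel} and the Cauchy--Schwarz inequality,
\[
\lambda_\eps\|\phi\|^2\le\phi^TJ\phi
=\phi^TT_\eps\phi+2(k_0-\kappa)\sum_{h=1}^{n-1}\phi_h\phi_{h+1}
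\le\big(\lambda_0+\gamma\eps+2(k_0-\kappa)\big)\|\phi\|^2 .
\]
Finally, $k_0-\kappa=\eps^2/(k_0+\kappa)\le\eps^2/k_0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mis}]
Since $\phi$ is increasing, Lemma~\ref{lem:mono} gives $0=\psi_0<\psi_1<\dots<\psi_n$. Take any gains with $|k_{(i,j)}-k_0|\le\eps$, and put $z=\psi$ in~\eqref{eq:lift}. Both differences there are nonnegative, so
\begin{equation}\label{eq:opt}
(L\hat\psi)_i\le(k_0+\eps)(\psi_h-\psi_{h-1})-(k_0-\eps)(\psi_{h+1}-\psi_h)=\lambda_\eps\hat\psi_i .
\end{equation}
Hence $\lambda(L)\le\lambda_\eps$ by~\eqref{eq:CW}, and $S\le f(\lambda_\eps)$ by~\eqref{eq:Sf}. The gains~\eqref{eq:gains} attain this bound by Lemma~\ref{lem:red}, so they are optimal. They are stabilizing because $\lambda_\eps\ge\lambda_0>0$.

Lemma~\ref{lem:bounds} gives $\lambda_\eps=O(n_1^{-2}+\eps)$ and then, with~\eqref{eq:f},
\[
f(\lambda_\eps)=\frac{\lambda_0+\gamma\eps}{b_0}+O(n_1^{-4}+\eps^2).
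\]
Inserting~\eqref{eq:l0} and~\eqref{eq:gamma}, and using $2\eps n_1^{-3}\le\eps^2+n_1^{-6}$, yields~\eqref{eq:sharp}. If $\eps n_1\le C$, then $\eps^2\le C^2n_1^{-2}$. Since $(n_1-\frac12)^{-1}=(n_1-1)^{-1}+O(n_1^{-2})$, formula~\eqref{eq:printed} follows.
\end{IEEEproof}

\begin{remark}
Suppose that $\lambda_\eps\le b_0^2/4$, as holds for large $n_1$ and small $\eps$. Then the optimal gains along the first axis are unique. Indeed, any other admissible value makes one inequality in~\eqref{eq:opt} strict. Pairing with the positive left eigenvector gives $\lambda(L)<\lambda_\eps$, and $f$ is strictly increasing on $(-\infty,b_0^2/4]$. The gains within layers are not unique: the proof of Lemma~\ref{lem:red} allows them any common admissible value.
\end{remark}

\section{Discussion}\label{sec:discussion}

\subsection{Relationship with the printed formulas}\label{sec:remainders}

The formula in~\cite[Theorem~1]{HBM} is the second form of~\eqref{eq:sym} without its cubic term. By Theorem~\ref{thm:sym}, its error for the formation is of exact order $n_1^{-3}$ rather than $O(n_1^{-4})$. This agrees with the error analysis in~\cite[Section~VI-A]{HBM}.

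The printed formula is correct for the PDE model. There $L$ is replaced by the self-adjoint operator $-\sum_dk_0(n_d-1)^{-2}\partial^2/\partial x_d^2$ on the unit cube, with a Dirichlet condition at $x_1=1$ and Neumann conditions elsewhere. Wirtinger's inequality states that $\int_0^1g'^2\ge\frac{\pi^2}4\int_0^1g^2$ when $g(1)=0$. Applied along $x_1$, it shows that the lowest eigenvalue is $\pi^2k_0/(4n^2)$, attained by $\cos(\pi x_1/2)$. Then~\eqref{eq:f} gives the printed formula with remainder $O(n_1^{-4})$.

For mistuned control, Theorem~\ref{thm:mis} covers the whole asymptotic range in which the printed formula is true.

\begin{proposition}\label{prop:range}
Use the gains~\eqref{eq:gains} along any sequence with $n_1\to\infty$ and $\eps\to0$. Then~\eqref{eq:printed} holds, with some implied constant, if and only if $\eps n_1$ is bounded.
\end{proposition}

\begin{IEEEproof}
Sufficiency is part of Theorem~\ref{thm:mis}. For necessity, note that every row sum of $J$ is at least $2(k_0-\kappa)$; in the last row this uses $\kappa\ge k_0-\eps$. Testing~\eqref{eq:CW} with the all-ones vector gives $\lambda_\eps\ge2(k_0-\kappa)\ge\eps^2/k_0$, where the first bound is that of~\cite{HB}. By~\eqref{eq:f}, $S\ge\eps^2/(2k_0b_0)$ for small $\eps$. Therefore
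\[
b_0n^2\Big(S-\frac{2\eps}{b_0n}\Big)\ge\frac{(\eps n)^2}{2k_0}-2\eps n ,
\]
and the right side is unbounded above if $\eps n$ is unbounded.
\end{IEEEproof}

The sign in our definition of $S$ makes no difference in the regime of~\cite{HBM}. On a given lattice, every admissible design is stable once $\eps$ is small enough, by Theorem~\ref{thm:sym} and continuity of eigenvalues.

\subsection{Comparison to earlier work}

The argument of~\cite{HBM} derives the PDE, separates variables, and perturbs all eigenvalues through a solvability condition. It excludes eigenvalue crossing by elliptic theory and optimizes the first-order term. It then returns to the formation by matrix perturbation. That last step already produces the expansion $\lambda_0+\gamma\eps+O(\eps^2)$ for $D=1$, without tracking how the remainder depends on $n_1$. Here the optimization is the single inequality~\eqref{eq:opt}, and the expansion comes from the two Rayleigh quotients in Lemma~\ref{lem:bounds}, with an explicit remainder.

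The state-space analysis of~\cite{HB} also avoids the PDE, and Lemma~\ref{lem:red} is contained in its results. It proceeds through a cited formula for tridiagonal spectra, the location of the roots of a transcendental equation, and an induction on $D$ with Kronecker sums. To reach Theorem~\ref{thm:mis} from there, one would still have to expand the first root in $\eps$ and $n_1$. One would also need a separate argument for competing gains, which in general have no Kronecker structure. In the present proof the lift~\eqref{eq:lift} handles both the dimension and the competing gains, and the only eigenvector computed is the classical sine $\phi$.

\section{Conclusion}\label{sec:conc}

For lattice formations with one reference face and a common velocity gain, the symmetric scaling law follows from one positive eigenvector. The mistuning theorem follows from the monotonicity of $\psi/\phi$. The argument applies to the finite formation and shows that the design of~\cite{HBM} maximizes the stability margin for every $\eps\in(0,k_0)$. Other placements of the reference vehicles and sensitivity to disturbances are not treated here.

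\end{document}
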